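# Max Flow and Min Cut on paths of at most three edges: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Mahjoub and McCormick showed that integral Max Flow and Min Cut remain polynomial when only paths with at most $B\le 3$ edges count, and that for integer capacities the two optimal values agree. We give a shorter proof, by superimposing the admissible paths in a digraph whose inner nodes are the edges of the network. Each edge is then represented at most once, so flows need no uncrossing and cuts need no translation. One argument covers directed, undirected and mixed graphs, and one ordinary Max Flow/Min Cut computation solves both problems for integer capacities.

**Mathematics Subject Classification** 90B10 · 90C27 · 05C21

## 1 Introduction

A flow from $s$ to $t$ can be viewed as a packing of $s$–$t$ paths, and a cut as a set of edges meeting all such paths. Both notions still make sense if we admit only paths with at most $B$ edges, as one does in a communication network with a limit on hops. For $B\ge4$ the integral versions can have different optimal values, and both are NP-hard. Mahjoub and McCormick [12, Theorem 3.2] proved that for $B\le 3$ both are polynomial, in directed as well as undirected graphs. Their proof also shows that, with integer capacities, the optimal values are equal and a single ordinary Max Flow/Min Cut computation suffices.

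That proof makes two copies of the nodes. An undirected edge can then turn into two arcs, each with the full capacity of the edge, and most of the work lies in controlling this duplication. Flows are repaired by an exchange argument, and minimal cuts are matched up by a case analysis.

In this paper we prove the same theorem, with both of these additional conclusions, without duplicating any edge. We regard each admissible path as a sequence of edges and take the union of these sequences. For $B\le 3$, every $s$–$t$ path of the resulting digraph contains an admissible path, and the theorem follows at once from ordinary Max Flow/Min Cut. The results of [12] on general $B$ (compact linear programs and approximation) are independent of this theorem and are not treated here.

## 2 Models with a bound on path length

### 2.1 The formal problems

Let $\mathcal N=(N,E)$ be a network with $n$ nodes, $m$ edges, and distinct terminals $s$ and $t$. Each edge may be directed or undirected, and parallel edges are allowed. Edge $e$ has a non-negative integer capacity $u_e$; other capacities are dealt with in Sect. 3.2. Paths repeat no node and respect the directions of directed edges. Given an integer $B\ge1$, call an $s$–$t$ path *short* if it has at most $B$ edges, and write $\mathcal P(B)$ for the set of short paths.

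We keep the terminology of [12]. A *$B$-path flow* (BPF) is a vector $x\ge0$ indexed by $\mathcal P(B)$ such that
$$\sum_{P\ni e}x_P\le u_e\qquad\text{for all } e\in E.$$
Its value is $\sum_P x_P$. A *$B$-path cut* (BPC) is a set $C\subseteq E$ meeting every short path, and its capacity is $u(C)=\sum_{e\in C}u_e$. The problem *Int Max BPF* asks for an integral BPF of largest value, and *Int Min BPC* asks for a BPC of least capacity. Any BPF $x$ and BPC $C$ satisfy
$$\sum_P x_P\;\le\;\sum_{e\in C}\sum_{P\ni e}x_P\;\le\;u(C). \tag{1}$$

The only outside result that we use is ordinary Max Flow/Min Cut, in its form with capacities on nodes [8, Chapter I], together with a polynomial Max Flow algorithm such as [6].

**Theorem 2.1** (Ford and Fulkerson) *Let $D$ be a digraph with distinct nodes $s,t$, no arc $s\to t$, and a non-negative integer capacity $u_v$ on every other node $v$. In polynomial time, using one ordinary Max Flow/Min Cut computation, we can find directed $s$–$t$ paths $R_1,\dots,R_q$, positive integers $z_1,\dots,z_q$, and a set $C$ of non-terminal nodes meeting every directed $s$–$t$ path, such that*
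$$\sum_{j:\,v\in R_j}z_j\le u_v\quad\text{for all } v\ne s,t,\qquad\text{and}\qquad \sum_j z_j=u(C).$$

This is the usual theorem applied after each non-terminal node $v$ has been stretched into an arc of capacity $u_v$, with the original arcs given infinite capacity. The $R_j$ come from a path decomposition of an integral maximum flow.

### 2.2 Review of earlier proofs

Itai, Perl and Shiloach [10] gave a polynomial algorithm for packing edge-disjoint paths with at most three edges. Mahjoub and McCormick [12] use essentially their construction to treat capacitated flows and cuts together. It has a node $i$ for each neighbor $i$ of $s$ and a node $j'$ for each neighbor $j$ of $t$. The path through $s,i,j,t$ becomes $s\to i\to j'\to t$, and the path through $s,i,t$ becomes $s\to i\to i'\to t$. Layered networks of this kind also appear in later work on hop-constrained network design [3,5].

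The closest predecessor of our argument is due to Lovász, Neumann-Lara and Plummer [11]. They proved Menger's equality for internally node-disjoint paths with at most four edges, by sorting nodes according to their distances from the terminals and applying Menger's theorem to a digraph. Exoo [7] studied the edge-disjoint analogue of their questions. Passing from edges to nodes through the line graph is a standard device, and combined with [11] it yields the min–max equality for $B\le3$ in undirected graphs with unit capacities.

Our proof is a direct, capacitated form of this combination, and we claim neither ingredient as new. The point is that defining the digraph as a union of short paths gives the whole theorem of [12], with no preprocessing and no appeal to [11]. The principle that spliced paths need only *contain* an admissible path is familiar from Hoffman's crossing axiom [9], although we use none of his results.

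On the negative side, Int Min BPC is NP-hard for $B\ge4$ by Baier et al. [2]. Int Max BPF is NP-hard for $B\ge5$ by [10], and for $B=4$ by Bley and Neto [4].

### 2.3 Two small examples

The first example shows the difficulty that we want to avoid. Take $B=3$ and the five undirected edges $si,sj,ij,it,jt$, all of capacity one. In the network of [12], sending one unit along each of $s\to i\to j'\to t$ and $s\to j\to i'\to t$ gives a maximum flow. Back in $\mathcal N$ this puts two units on $ij$, so the two paths have to be uncrossed. Thus a repair step remains even if one shortens the proof in [12] by using (1).

The second example, which is the network $\mathcal N_{3,2}$ of [12] with finite capacities (see also [10]), shows that equality fails for $B=4$. Take nodes $s=v_0,v_1,v_2,v_3=t$. Join $v_{i-1}$ to $v_i$ by an edge $h_i$ of capacity one, and also by a detour of two edges $a_i,b_i$ of capacity two. The short paths are those using at least two of the $h_i$. Any two of them share some $h_i$, so Int Max 4PF has value one. Each $h_i$ is avoided by some short path, so every 4PC has capacity at least two.

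## 3 The complexity of Int Max BPF and Int Min BPC for $B\le3$

### 3.1 Both problems are polynomial

For each short path, with edges $e_1,\dots,e_k$ in this order, form the directed path
$$s\to e_1\to\cdots\to e_k\to t .$$
Let $D$ be the union of these directed paths. Its nodes are $s$, $t$, and the edges of $\mathcal N$ that lie on short paths, and node $e$ gets capacity $u_e$. Call a directed $s$–$t$ path of $D$ a *route*. We identify a route with its sequence of inner nodes, which are edges of $\mathcal N$. By construction, every short path is a route.

**Lemma 3.1** *If $B\le3$, then every route contains the edges of a short path.*

*Proof* Give an edge level $1$ if it touches $s$, level $B$ if it touches $t$ but not $s$, and level $2$ otherwise. The levels along a short path read $(1)$, or $(1,B)$ with $B\ge2$, or $(1,2,3)$ with $B=3$. In each case they strictly increase within $\{1,\dots,B\}$. Since every arc of $D$ comes from a short path, the same holds along any route $e_1,\dots,e_k$. Hence $k\le B$.

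Put $v_0=s$ and $v_k=t$. For $0<i<k$, let $v_i$ be the node at which some short path passes from $e_i$ to $e_{i+1}$. Then each $e_i$ can be entered at $v_{i-1}$ and can be left at $v_i$. So either $e_i$ leads from $v_{i-1}$ to $v_i$, or $e_i$ is undirected and $v_{i-1}=v_i$. Omitting the edges of the second kind leaves an $s$–$t$ walk with at most $B$ edges, and this walk contains a short path. □

**Theorem 3.2** *Let $B\le3$, and let $\mathcal N$ be directed, undirected or mixed, with non-negative integer capacities. Then Int Max BPF and Int Min BPC have the same optimal value. Optimal solutions to both can be found in polynomial time, with one ordinary Max Flow/Min Cut computation.*

*Proof* There are at most $m+m^2+m^3$ short paths, so we can list them and build $D$ in polynomial time. Apply Theorem 2.1 to $D$, obtaining routes $R_j$, integers $z_j$, and a set $C\subseteq E$.

Every short path is a route, so $C$ is a BPC. By Lemma 3.1 we can pick from our list a short path $P_j\subseteq R_j$ for each $j$. Send $z_j$ units along $P_j$. The load on an edge $e$ is at most $\sum_{j:\,e\in R_j}z_j\le u_e$, so this is an integral BPF. Its value is $\sum_j z_j=u(C)$, and so by (1) both the flow and the cut are optimal. □

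### 3.2 Scope of the construction

Polynomiality extends to non-negative rational or infinite capacities. If some short path has only infinite capacities, then both optima are infinite. Otherwise the edges of finite capacity form a BPC, say of capacity $U$. Replacing $\infty$ by $U+1$ then changes neither the minimum cuts nor, by (1), the feasible flows. Now round the capacities down to solve Int Max BPF, and multiply them by a common denominator to solve Int Min BPC. The two optimal values need not agree when capacities are fractional.

If $\mathcal N$ has no parallel edges, then $D$ has linear size. Indeed, a short path with three edges is determined by its middle edge and the direction in which it is used, and any other short path is determined by its first edge. So there are at most $2m$ short paths, and $D$ has $O(m)$ arcs, as does the network of [12]. The cost of the simpler proof is that $D$ may have on the order of $m$ nodes, whereas that network has $O(n)$.

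We end by returning to Sect. 2.3. In the first example, $ij$ is a single node of $D$ and so cannot be overloaded. The only routes that are not short paths are $(si,ij,it)$ and $(sj,ij,jt)$, and Lemma 3.1 just drops $ij$ from them. This freedom to shorten matters: Alpert and Iglesias [1] showed that packing edge-disjoint undirected paths with *exactly* three edges is NP-hard. In the second example, the short paths $(a_1,b_1,h_2,h_3)$ and $(h_1,h_2,a_3,b_3)$ create the route $(a_1,b_1,h_2,a_3,b_3)$, which contains no short path. Thus the lemma and the min–max equality both first fail at $B=4$.
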